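# Randomized Conjunctive Predicate Detection in Polylogarithmic Time with Õ(mn^{2+ε}) Work

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjunctive predicate on $n$ processes with at most $m$ states each can be detected sequentially with $O(mn^2)$ operations. R. Garg asked whether this much work suffices for polylogarithmic parallel time. We show that, with randomization, it suffices up to a factor of $n^{\varepsilon}\,\mathrm{polylog}(mn)$. For every fixed $\varepsilon>0$, our first algorithm takes polylogarithmic time and $\tilde O(mn^{2+\varepsilon})$ work. Our second takes $\tilde O(mn^2)$ work and $(mn)^{o(1)}$ time, where Garg's randomized algorithm with the same work takes $(mn)^{1/2+o(1)}$ time. Both algorithms are offline and succeed with high probability. They follow from a theorem on reachability in directed graphs that are given with a partition into $n$ paths. Neither uses fast matrix multiplication.

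## 1 Introduction

One run of a distributed program is compatible with many global states, and an error may occur in a state that nobody observed. Predicate detection asks whether any of these states satisfies a given condition. The general problem is NP-complete [6]. For a conjunction of local predicates, Garg and Waldecker [11] gave a sequential algorithm with $O(mn^2)$ operations, which is the size of the input vector clocks. The problem was later placed in NC.

**Theorem (Garg and Garg [10]).** *On a common CRCW PRAM, $O(\log mn)$ time and $O(m^3n^3\log mn)$ work suffice to detect a conjunctive predicate.*

R. Garg [9] reduced the work with two algorithms, *OptDetect* and *JLSDetect*, whose running times are polynomial in both $m$ and $n$. That paper closes by asking for polylogarithmic time and $O(mn^2)$ work together.

Detection reduces to reachability in a *rejection graph* with $O(mn)$ vertices and $O(mn^2)$ edges, so recent reachability algorithms apply. Kogan and Parter [16] achieve polylogarithmic time with $\tilde O(T^{\omega/2})$ work, where $T$ is the size of the transitive closure and $\omega$ is the matrix multiplication exponent. Ashvinkumar, Bernstein, Probst Gutenberg and Saranurak [2] achieve near-linear work with reduced depth on non-sparse graphs. Even if $\omega=2$, these bounds give $m^2n^2$ work and $\sqrt m$ time, respectively, on the rejection graph. Table 1 compares the algorithms.

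| Algorithm | Work | Time |
|---|---|---|
| *ParallelCut* [10] | $O(m^3n^3\log mn)$ | $O(\log mn)$ |
| *OptDetect* [9] | $O(mn^2)$ | $O(mn)$ |
| Repeated squaring (Lemma 2) | $\tilde O(mn^3)$ | $\mathrm{polylog}(mn)$ |
| *JLSDetect* [9] | $\tilde O(mn^2)$ | $(mn)^{1/2+o(1)}$ |
| Using [2] | $\tilde O(mn^2)$ | $m^{1/2}n^{(\omega-2)/(2\omega-2)}(mn)^{o(1)}$ |
| Using [16] | $\tilde O((mn)^\omega)$ | $\mathrm{polylog}(mn)$ |
| **This paper:** *PivotDetect* | $\tilde O(mn^{2+\varepsilon})$ | $\mathrm{polylog}(mn)$ |
| **This paper:** *SweepDetect* | $\tilde O(mn^2)$ | $(mn)^{o(1)}$ |

*Table 1: Parallel detection of conjunctive predicates. The last five rows are randomized, $\varepsilon>0$ is fixed, and $\tilde O$ hides powers of $\log mn$.*

Our algorithms recurse on the number of processes. The rejection graph consists of one path per process, together with edges between the paths. We sample $k$ entire paths as pivots. Once the vertices reached through pivots are removed, a search can be completed inside pieces that meet only about $n/k$ paths. Preparing the pivots requires about $k$ such searches. The two factors of $k$ cancel, so the polynomial overhead does not compound from one level of recursion to the next. With $k\approx n^\varepsilon$, there are constantly many levels.

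Several ingredients come from earlier work. Random pivots underlie the algorithms of Fineman [8] and of Jambulapati, Liu and Sidford [15]. Our peeling step resembles the peeling by hitting sets in [16]. Propagating random priorities is due to Cohen [7], and Schudy [19] combines binary search with reachability queries. To remove cycles, we adapt directed low-diameter decompositions [3, 1], using the random order and radius of [5]. Haeupler, Jiang and Saranurak [13, 14] give related reductions to shallow and acyclic graphs. Section 5 charges time to progress, in the manner of Spencer [20].

We prove the following two theorems for the common CRCW PRAM. In both, the vector clocks of the whole computation are given in advance. The algorithm returns the least satisfying consistent global state or reports that there is none.

**Theorem 1.** *For every fixed $0<\varepsilon\le1$, the randomized algorithm PivotDetect detects a conjunctive predicate in $(\log mn)^{O(1/\varepsilon)}$ time with $mn^{2+\varepsilon}(\log mn)^{O(1/\varepsilon)}$ work, with high probability in $mn$.*

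**Theorem 2.** *The randomized algorithm SweepDetect detects a conjunctive predicate with $\tilde O(mn^2)$ work in time*
$$2^{O(\sqrt{\log n\,\log\log mn})}\,(\log mn)^{O(1)}=(mn)^{o(1)},$$
*with high probability in $mn$.*

These results stop short of the exact statement asked for in [9]. Section 6 describes the remaining gap.

## 2 Our Model

We use the model of [9]. Process $P_i$ has states $(i,1),\dots,(i,m_i)$ in which its local predicate holds, where $1\le m_i\le m$. Vector clocks let us test the happened-before relation $\to$ in constant time. A *satisfying cut* chooses one of these states from each process so that no chosen state happened before another.

A *chain graph* is a directed graph given with a partition of its vertices into directed paths, called *chains*. Its *width* is the number of chains. It is *sorted* if it is acyclic and its vertices are numbered in topological order.

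We write $u\leadsto v$ if $u$ reaches $v$, allowing $u=v$. A *search* from a set $S$ computes the set of vertices reachable from $S$. A backward search is a search in the reversed graph. A *round* is a collection of searches in sorted graphs, performed in parallel.

A vertex set is *closed* if no edge leaves it. It is *convex* if it contains every path whose endpoints it contains. We use the following facts without comment.

- Closed sets, their complements, and intervals of a topological order are convex.
- An intersection of convex sets is convex. If $Y$ is convex, so is every convex set of $G[Y]$.
- A convex set $Y$ meets each chain in a subpath. Hence $G[Y]$ is a chain graph, and reachability in it agrees with reachability in $G$.

Throughout, $N$ bounds the number of vertices of the original graph and $L=\lceil\log_2(N+2)\rceil$. These values stay fixed in recursive calls. A computation on a graph $(V,E)$ is *routine* if it takes $L^{O(1)}$ time and $(|V|+|E|)L^{O(1)}$ work. Examples are sorting, prefix computations, following all edges out of a set, and forming the subgraphs induced by a partition.

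We fix a large integer constant $c$. Each randomized step will fail with probability $N^{-\Omega(c)}$, given that earlier steps succeeded. There will be $N^{O(1)}$ such steps, with an exponent independent of $c$. By a union bound, we may therefore analyze each procedure assuming that its subroutines answer correctly.

## 3 Detecting Conjunctive Predicates in Chain Graphs

### 3.1 The rejection graph

We begin with a version of the rejection graph of [9, 10]. Describe a choice of states $(i,x_i+1)$ by the vector $x$, where $0\le x_i<m_i$. Let $\theta_{ii'}(j)$ be the number of listed states of $P_{i'}$ that happened before $(i,j+1)$. This function is nondecreasing, and $x$ is a satisfying cut exactly when
$$x_{i'}\ge\theta_{ii'}(x_i)\qquad\text{for all } i\ne i'. \tag{1}$$

Create vertices $\langle i,j\rangle$ for $0\le j\le m_i$. Add chain edges from $\langle i,j\rangle$ to $\langle i,j-1\rangle$. For $j<m_i$ and $i'\ne i$, add an edge from $\langle i,j\rangle$ to $\langle i',\theta_{ii'}(j)\rangle$. The graph has width $n$ and may contain cycles. Binary searches construct it in polylogarithmic time with $\tilde O(mn^2)$ work.

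**Lemma 1.** *Let $b_i$ be the largest $j$ such that $\langle i,j\rangle$ is reachable from $\{\langle1,0\rangle,\dots,\langle n,0\rangle\}$. If some $b_i=m_i$, then (1) has no solution. Otherwise $b$ is its least solution.*

*Proof.* By monotonicity, $x$ satisfies (1) exactly when $\{\langle i,j\rangle:j\le x_i\}$ is closed. The reachable set is the least closed set containing every $\langle i,0\rangle$. ∎

It thus suffices to prove the following theorem.

**Theorem 3.** *Let $G$ be a chain graph with at most $N$ vertices, $M$ edges and width $n$. Let $r$ be an integer with $1\le r\le\sqrt L$. With high probability, one can compute the strongly connected components of $G$ in topological order, and perform a search from a given set, within either of these bounds:*

*(a) $L^{O(r)}$ time and $ML^{O(1)}+Nn^{1+1/r}L^{O(r)}$ work;*

*(b) $n^{1/r}L^{O(r)}$ time and $(M+Nn)L^{O(1)}$ work.*

### 3.2 Two basic procedures

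**Lemma 2.** *A search in a chain graph $(V,E)$ of width at most $w$ takes $L^{O(1)}$ time and $(|E|+w^2|V|)L^{O(1)}$ work.*

*Proof.* Let $a_j(v,P)$ be the first vertex of chain $P$ that $v$ reaches using at most $2^j$ non-chain edges, or $\infty$ if there is none. Suffix minima along the chains give $a_0$. Since a vertex reaches all later vertices of its chain by chain edges,
$$a_{j+1}(v,P)=\min_Q a_j(a_j(v,Q),P),$$
where $a_j(\infty,P)=\infty$. After $L$ steps the table describes all reachability. ∎

Given labels $f:V\to\{0,\dots,N\}$, define $f^*(v)=\max\{f(u):u\leadsto v\}$.

**Lemma 3.** *In a sorted graph, $f^*$ can be computed with routine work and $L$ rounds, each consisting of searches in disjoint convex sets. These sets and their sources depend only on the graph and on $f$.*

*Proof.* We find the $L$ bits of $f^*$ from the most significant down. Let $Y_z$ be the set of vertices whose known bits form the string $z$. It is convex because $f^*$ is nondecreasing along paths.

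The next bit at $v\in Y_z$ is 1 exactly when some $u\leadsto v$ has a label beginning with $z1$. Such a vertex $u$ lies in $Y_z$, since $f(u)\le f^*(u)\le f^*(v)$. So one search in each $Y_z$, from its vertices with such labels, gives the next bit. ∎

### 3.3 Removing cycles

The next reduction does not increase the width.

**Lemma 4.** *The tasks in Theorem 3 reduce, with high probability, to routine work and $L^{O(1)}$ rounds. In each round, the sorted graphs have width at most $n$, and together have at most $N$ vertices and $M+N$ edges.*

*Proof.* We maintain an ordered partition of the vertices into *groups*. An edge is *backward* if it goes from a later group to an earlier one. We require that each group lie within one strongly connected component and that no chain edge be backward. Initially the groups are single vertices, listed chain by chain.

We describe an iteration that creates no backward edge and leaves each existing one backward with probability at most $1/2$.

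Contract the groups to obtain a graph $H$. Give forward edges length 0 and backward edges length 1. Assign each group to one chain that meets it, and join consecutive groups assigned to the same chain by an edge of length 0. A chain visits groups in order, so each added edge is already implied by a path of length 0. The edges of length 0 now form a sorted graph $H_0$ of width at most $n$.

Apply *Split* (Figure 1) to $V(H)$, with $D=cL^2$. Distances and balls are taken in $H[U]$.

```
function Split(U)                 // U is convex in H_0
Step 1: Classify
   Sample cL vertices of U, independently and uniformly.
   Call v out-light (in-light) if its out-ball (in-ball)
   of radius D contains at most 5/8 of the sample.
Step 2: Label
   Give U the priorities 1..|U| in random order.
   Choose ρ uniformly from {0,...,D-1}.
   φ(v) := top priority of an out-light x with dist(x,v) ≤ ρ.
   ψ(v) := top priority of an in-light x with dist(v,x) ≤ ρ.
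   (A label is 0 if there is no such x.)
Step 3: Order
   Partition U by (φ,ψ). Order the parts by increasing φ,
   breaking ties by decreasing ψ.
   Make part (0,0) one group. Recurse on the other parts.
```
*Figure 1: The Split subroutine.*

Along an edge of length 0, $\varphi$ does not decrease and $\psi$ does not increase. So the parts are convex in $H_0$, and no such edge becomes backward.

By Hoeffding's inequality, the sample estimates the relative size of every ball to within $1/8$, with high probability. Each part other than $(0,0)$ lies in a light ball, so it has at most $3|U|/4$ vertices. The recursion therefore has depth $O(L)$.

A vertex of part $(0,0)$ is neither out-light nor in-light, so both of its balls contain more than half of $U$. For any two such vertices, the out-ball of each meets the in-ball of the other. Hence the new group lies within one strongly connected component.

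An edge $(u,v)$ of length 1 goes backward between parts only if $\varphi(u)>\varphi(v)$ or $\psi(u)<\psi(v)$. In the first case, the vertex that determines $\varphi(u)$ has distance exactly $\rho$ to $u$. Let $s_j$ count the out-light vertices with distance at most $j$ to $u$, and put $s_{-1}=0$. The first case then has probability at most
$$\frac1D\sum_{j<D:\ s_j>0}\frac{s_j-s_{j-1}}{s_j}\le\frac{1+\ln N}{D}.$$
The second case is symmetric. An edge lies inside at most one call per level, so it ends backward with probability $O(L^2/D)\le1/2$.

Step 1 needs only the in-balls and out-balls of the sampled vertices. Each is found by $D+1$ searches in $H_0[U]$, alternating with single steps along edges of length 1. Step 2 proceeds in the same way, using Lemma 3 in place of a search. Calls on the same level use disjoint sets. Thus an iteration takes $L^{O(1)}$ rounds of the stated size.

After $cL$ iterations, no backward edge remains, with high probability. The groups are then exactly the strongly connected components, in topological order. One search in the final $H_0$ answers the given search. ∎

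## 4 *PivotDetect*: A Polylogarithmic-Time Algorithm for Predicate Detection

From now on, $G=(V,E)$ is sorted. Halving its topological order repeatedly gives a binary tree of intervals, called *blocks*, with $O(L)$ levels. We write $B_1$ and $B_2$ for the earlier and later halves of a block $B$. A search in a convex set $Y\subseteq B$ can be done *by halves*: search $Y\cap B_1$, follow the edges into $Y\cap B_2$, and then search $Y\cap B_2$.

Call a search with reachable set $R$ **$t$-thin** if, for every $v\in R$, the vertices of $R$ that reach $v$ lie on at most $t$ chains. The set $R$ itself may meet every chain, and nothing is assumed about the rest of the graph.

We first reduce thin searches to searches of small width. We then reduce arbitrary searches to thin ones.

### 4.1 Thin searches

**Lemma 5.** *Let $t\ge1$ be an integer. With high probability, $\mathit{ThinSearch}(G,S,t)$ either returns the set $R$ reachable from $S$ or gives up, and it does not give up if the search is $t$-thin. It uses routine work and $L^{O(1)}$ rounds. Each round consists of searches in disjoint convex sets, each meeting at most $ctL$ chains.*

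The procedure (Figure 2) keeps a subset $K_B$ of each block and partitions it into *cells* of small width. Put $q=cL$ and $h=q(cL+1)$.

```
function ThinSearch(G, S, t)
For each one-vertex block B, let K_B := B be a single cell.
For the other blocks B, level by level from the bottom:
   Step 1: Join
      Z := vertices of K_{B1} with an edge into B2 \ K_{B2}.
      K := K_{B2} ∪ {v in K_{B1} : v does not reach Z}.
   Step 2: Peel
      U_0 := K.
      for a := 1 to q do
         Mark each chain independently with probability 1/(4t).
         U_a := vertices of U_{a-1} that reach a vertex of
                U_{a-1} on a chain marked in this iteration.
         X_a := U_{a-1} \ U_a.
      K_B := X_1 ∪ ... ∪ X_q.
   Step 3: Form cells
      Give each X_a distinct labels f in random order.
      Compute f* in G[X_a], and partition X_a by its value.
Step 4: If S ⊆ K_V, search K_V from S. Otherwise give up.
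```
*Figure 2: The ThinSearch subroutine.*

*Proof.* We maintain four invariants, all immediate for one-vertex blocks.

1. $K_B$ is closed in $G[B]$.
2. Every cell is convex and meets at most $ctL$ chains.
3. If $u,v\in K_B$ and $u\leadsto v$, some path from $u$ to $v$ changes cell at most $h$ times.
4. If the search is $t$-thin, then $R\cap B\subseteq K_B$.

*Implementation.* Suppose the invariants hold for a block $B$, and let $Y\subseteq K_B$ be convex. To search $Y$, we alternate two operations. First search $C\cap Y$, for all cells $C$ in parallel, from the vertices found so far. Then follow the edges of $G[Y]$ that leave the found vertices. By invariant 3 and convexity, $h+1$ rounds suffice. This works in either direction, and for many disjoint sets $Y$ at once.

When a block is processed, the invariants already hold for its halves. Step 1 is one backward search in $K_{B_1}$. Step 2 makes $q$ backward searches in convex subsets of $K$, and Step 3 applies Lemma 3. These searches are done by halves. Blocks on the same level run in parallel, so there are $O(L^2h)$ rounds in total.

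*Invariant 1.* Consider an edge of $G[B]$ from a retained vertex of $K_{B_1}$. If its head is in $B_1$, then the head lies in $K_{B_1}$ and does not reach $Z$. If its head is in $B_2$, then the head lies in $K_{B_2}$. Edges from $K_{B_2}$ stay in $K_{B_2}$. So $K$ is closed in $G[B]$.

Within $G[K]$, each $U_a$ contains all predecessors of its vertices. Hence $K_B=K\setminus U_q$ is closed in $G[B]$, and all the sets $U_a$ and $X_a$ are convex.

*Invariant 2.* Suppose a vertex of $U_{a-1}$ reaches more than $ctL$ chains within $U_{a-1}$. It enters $X_a$ with probability at most
$$\left(1-\tfrac1{4t}\right)^{ctL}\le e^{-cL/4}.$$
So, with high probability, every vertex of $X_a$ reaches at most $ctL$ chains within $X_a$. All vertices of a cell are reached from the one vertex whose label they inherit, which gives the bound on chains. Cells are convex because $f^*$ is nondecreasing along paths.

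*Invariant 3.* Before the labels are drawn, fix a path for each pair $u\leadsto v$ in $K_B$. The path meets each $X_a$ in a single segment. Along that segment, the sets of ancestors within $X_a$ form an increasing sequence. List $X_a$ so that each of these sets is a prefix of the list.

Every change of cell on the segment gives a different left-to-right maximum of the labels in this list. The number of such maxima in a random permutation is a sum of independent indicators with mean at most $1+\ln N$. By a Chernoff bound, it exceeds $cL$ with probability $N^{-\Omega(c)}$. Summing over the $q$ layers and taking a union bound over pairs proves the invariant.

*Invariant 4.* Assume that the search is $t$-thin. Every vertex discarded in Step 1 reaches $B_2\setminus K_{B_2}$, which is disjoint from $R$. Since $R$ is closed, $R\cap B\subseteq K$.

Fix an iteration $a$ and condition on the earlier ones. Let $R'=R\cap U_{a-1}$, and suppose that $R'$ meets $\nu$ chains. For two of these chains, possibly equal, say that $P$ *sees* $Q$ if the first vertex of $R'\cap P$ reaches the last vertex of $R'\cap Q$.

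By thinness, each chain is seen by at most $t$ chains. Hence at least $\nu/2$ chains see at most $2t$ chains each. Let $P$ be one of them. Every vertex of $U_{a-1}$ reachable from $R'\cap P$ belongs to $R'$ and lies on a chain that $P$ sees. With probability at least $1-2t/(4t)=1/2$, none of those chains is marked. In that case all of $R'\cap P$ enters $X_a$.

The expected number of chains meeting $R\cap U_a$ is therefore at most $3\nu/4$. Thus $R\cap U_q$ is empty except with probability at most $N(3/4)^q$, which proves the invariant.

Finally, if $S\subseteq K_V$, then $R\subseteq K_V$ by invariant 1, and Step 4 finds $R$. For a $t$-thin search, invariant 4 ensures that $S\subseteq K_V$. ∎

### 4.2 Making searches thin

**Lemma 6.** *Let $G$ have width at most $w$, let $1\le t\le w$, and put $k=\lceil cwL/t\rceil$. With high probability, PivotSearch performs a search in $G$ using $O(L^2)$ rounds of $t$-thin searches. Each round has at most $2k|V|$ vertices and $2k|E|$ edges in total. The remaining cost is $L^{O(1)}$ time and $k(|E|+w|V|)L^{O(1)}$ work.*

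For a block $B$, a vertex $v\in B$ and a chain $P$, let $\mathrm{next}_B(v,P)$ be the first vertex of $P\cap B$ that $v$ reaches. Let $\mathrm{prev}_B(v,P)$ be the last vertex of $P\cap B$ that reaches $v$. We identify vertices with their positions $1,\dots,|V|$, and set missing values to $\infty$ and $0$, respectively.

```
function PivotSearch(G, S, t)
Step 1: Sample k chains independently and uniformly.
        The distinct sampled chains are the pivots.
Step 2: Level by level from the bottom, compute next_B(·,P)
        and prev_B(·,P) for every block B and pivot P.
Step 3: Search from S using the tables of the block V.
```
*Figure 3: The PivotSearch subroutine.*

*Proof.* We first show how to use the tables, and then how to build them.

*Using the tables.* Suppose the tables of $B$ are known. Consider a search from $S'$ in a convex set $Y\subseteq B$, with reachable set $R'$. Compute
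$$F=\Big\{v\in Y:\ \min_{s\in S'}\mathrm{next}_B(s,P)\le\mathrm{prev}_B(v,P)\text{ for some pivot }P\Big\}.$$
There are at most $w$ pivots, so this takes $w|Y|L^{O(1)}$ work.

The set $F$ consists exactly of the vertices of $Y$ reached from $S'$ by a path that meets a pivot. It is closed in $G[Y]$. Hence $Y\setminus F$ is convex, and $R'\setminus F$ is found by one *residual search* in $Y\setminus F$ from $S'\setminus F$.

For $v\in R'$, let $A(Y,S',v)$ be the set of chains containing a vertex of $R'$ that reaches $v$. Then $v\in F$ exactly when this set contains a pivot. The residual search is therefore $t$-thin provided that
$$\text{every set }A(Y,S',v)\text{ of more than }t\text{ chains contains a pivot.} \tag{2}$$
Backward searches are symmetric, with the two tables exchanged.

*Building the tables.* One-vertex blocks are trivial. For a larger block $B$ and a pivot $P$, label each vertex of $P\cap B$ by its position and every other vertex by 0. Then $\mathrm{prev}_B(\cdot,P)=f^*$ in $G[B]$. The table $\mathrm{next}_B(\cdot,P)$ is obtained in the same way from the reversed graph.

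We apply Lemma 3 and do each of its searches by halves, using the tables of $B_1$ and $B_2$. All blocks of a level, all pivots and both directions run in parallel. Each level then uses $2L$ rounds of residual searches, and each vertex or edge occurs at most $2k$ times per round. This gives the stated costs.

*Proof of (2).* The requested searches depend on the sample, so we take a union bound over a larger collection that does not. Imagine running Lemma 3 by halves, with correct answers, for every block, both directions and *every* chain of $G$. Include also the search of Step 3. By Lemma 3, the resulting pairs $(Y,S')$ depend only on $G$ and $S$.

These pairs define $O(w|V|L^2)$ sets $A(Y,S',v)$. The sample misses a fixed set of more than $t$ chains with probability at most $(1-t/w)^k\le e^{-cL}$. So (2) holds for the whole collection with high probability. As long as its earlier answers are correct, the algorithm requests only searches from this collection. ∎

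### 4.3 Time and work

**Lemma 7.** *For an integer $1\le r\le\sqrt L$, a search in a sorted graph of width at most $n$ takes $L^{O(r)}$ time and $|E|L^{O(1)}+|V|n^{1+1/r}L^{O(r)}$ work, with high probability.*

*Proof.* Before each call we *reduce* the graph: for each vertex and each chain, we keep only the edge to the earliest head on that chain. This is routine, and it preserves both the chains and reachability. A reduced graph of width at most $w$ has at most $w|V|$ edges.

Let $\kappa=\lceil n^{1/r}\rceil$, and consider a reduced graph with width bound $w$. If $w\le c\kappa L$, we use Lemma 2. Otherwise we put $t=\lfloor w/(c\kappa L)\rfloor$, so that
$$ctL\le w/\kappa\qquad\text{and}\qquad k=O(\kappa L^2).$$
We run *PivotSearch*, answer its residual searches with *ThinSearch*, and answer the searches of *ThinSearch* recursively with width bound $w/\kappa$.

Let $W(w)$ bound the work per vertex on reduced graphs, and let $\tau(w)$ bound the time. Lemmas 5 and 6 give a constant $\beta$ such that
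$$W(w)\le\kappa L^\beta\big(w+W(w/\kappa)\big),\qquad \tau(w)\le L^\beta\big(1+\tau(w/\kappa)\big).$$
Dividing the first inequality by $w$ gives
$$\frac{W(w)}{w}\le L^\beta\left(\kappa+\frac{W(w/\kappa)}{w/\kappa}\right).$$
In the base case, $W(w)/w\le\kappa L^{O(1)}$ and $\tau(w)\le L^{O(1)}$. The base case is reached within $r$ levels. Therefore $W(n)\le n\kappa L^{O(r)}$ and $\tau(n)\le L^{O(r)}$.

Since $r\le\sqrt L$, we have $L^{O(r)}=N^{o(1)}$. The number of randomized steps is thus polynomial, as Section 2 requires. ∎

Lemmas 4 and 7 prove Theorem 3(a). *PivotDetect* builds the rejection graph, applies Theorem 3(a) with $N=(m+1)n$ and $r=\lceil1/\varepsilon\rceil$, and reads off the answer by Lemma 1. If $r>\sqrt L$, the input has size bounded in terms of $\varepsilon$ and is solved directly. This proves Theorem 1.

## 5 *SweepDetect*: A Nearly Work-Optimal Algorithm for Predicate Detection

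We now move the overhead of Lemma 7 from the work into the time. We process the topological order from left to right. Each chain is reached for the first time only once, so few blocks can contain many newly reached chains. In all other blocks, the remaining search is thin.

**Lemma 8.** *For an integer $1\le r\le\sqrt L$, a search in a sorted graph of width at most $n$ takes $n^{1/r}L^{O(r)}$ time and $(|E|+n|V|)L^{O(1)}$ work, with high probability.*

*Proof.* Choose $g=n^{1/r}L^{O(r)}$ so that Lemma 7 uses at most $|E|L^{O(1)}+gw|V|$ work for every width $w\le n$. Put $t=\lfloor n/g\rfloor$. If $t=0$, let *ThinSearch* return the empty set when it has no sources, and give up otherwise.

Let $R$ be the set reachable from $S$. We call *Sweep* (Figure 4) on the block $V$.

```
function Sweep(B)      // the vertices of R before B are known
Step 1: O := vertices of B on chains that meet R before B.
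Step 2: S' := vertices of B \ O that are in S, or have an
        incoming edge from O or from a vertex of R before B.
Step 3: If |B| = 1, record R ∩ B := O ∪ S' and return.
Step 4: Run ThinSearch(G[B \ O], S', t), answering its
        searches by Lemma 7.
        If it returns a set R', record R ∩ B := O ∪ R'.
        If it gives up, call Sweep(B1) and then Sweep(B2).
```
*Figure 4: The Sweep subroutine.*

*Correctness.* Clearly $O\subseteq R$. Removing $O$ deletes whole chains of $G[B]$, so $G[B\setminus O]$ is a sorted chain graph. On any path from $S$ to a vertex of $B\setminus O$, the maximal final segment inside $B\setminus O$ starts in $S'$. Since $S'\subseteq R$, the recorded set is exactly $R\cap B$.

*Time.* If at most $t$ chains have their first vertex of $R$ in $B$, then the search in Step 4 reaches at most $t$ chains and is $t$-thin. So at most $n/(t+1)\le g$ blocks give up on each level. Altogether $O(gL)$ blocks are visited, and each visit takes $L^{O(r)}$ time.

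*Work.* We keep a flag for each chain that records whether it has been reached. Let $e_B$ count the edges with head in $B$. By Lemma 5 and the choice of $g$, a visit to $B$ costs
$$\big(e_B+|B|+g\cdot ctL\cdot|B|\big)L^{O(1)}\le(e_B+n|B|)L^{O(1)}.$$
The exponent of $L$ here does not depend on $r$. Blocks on one level are disjoint, so summing over the levels proves the bound. ∎

Lemmas 4 and 8 prove Theorem 3(b). *SweepDetect* applies it to the rejection graph with
$$r=\max\Big\{1,\Big\lfloor\sqrt{\log_2 n/\log_2 L}\Big\rfloor\Big\}.$$
The work is $\tilde O(mn^2)$. The time is $2^{O(\sqrt{\log n\log L})}$ when $n\ge L$, and $L^{O(1)}$ otherwise. This proves Theorem 2.

The same graph theorem handles two further tasks.

**Corollary 4.** *Within the bounds of either Theorem 1 or Theorem 2, and with high probability, one can:*

*(i) find the least solution of any system (1) given by nondecreasing tables $\theta_{ii'}:\{0,\dots,m_i-1\}\to\{0,\dots,m_{i'}\}$, or report that there is none;*

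*(ii) list all states that belong to some satisfying cut.*

*Proof.* Lemma 1 uses only monotonicity, which gives (i).

For (ii), add a directed cycle through the vertices $\langle i,0\rangle$ and another through the vertices $\langle i,m_i\rangle$. The nonempty proper closed sets now correspond exactly to solutions of (1). Hence a solution with $x_i=j-1$ exists exactly when $\langle i,j-1\rangle$ does not reach $\langle i,j\rangle$. Because of the chain edge between them, this holds exactly when they lie in different strongly connected components. Theorem 3 computes those components. ∎

Part (i) covers upper bounds on the number of messages in transit on individual channels, given the send and receive counts. It also covers the interval-overlap condition for strong conjunctive predicates [12], given the vector clocks of the interval endpoints. The criterion in (ii) is a form of the zigzag-cycle criterion of Netzer and Xu [18], and components play the same role in computation slicing [17].

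## 6 Conclusions and Future Work

With randomization, conjunctive predicates can be detected in polylogarithmic time with work within a factor $n^\varepsilon\,\mathrm{polylog}(mn)$ of the sequential bound. A polylogarithmic factor in work is enough for subpolynomial time.

We have not achieved $O(mn^2)$ work and polylogarithmic time together. That question contains dense directed reachability already at $m=2$, by the following construction. Take a digraph on $\{1,\dots,n\}$ with source $s$, and give each process $P_j$ two listed states. Between them, $P_j$ first sends a message to $P_i$ for each edge $(i,j)$, and then receives its own messages. Add a process $P_0$ whose only listed state follows the receipt of one extra message, sent by $P_s$ along with its others.

The only relations between listed states of different processes are then $(s,1)\to(0,1)$ and, for each edge $(i,j)$, the relation $(j,1)\to(i,2)$. By Lemma 1, the least satisfying cut contains $(i,2)$ exactly when $s$ reaches $i$. A positive answer to the exact question of [9] would therefore give single-source reachability with $O(n^2)$ work in polylogarithmic time. This would fully remove the transitive-closure bottleneck [4] for dense graphs.

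It also remains open whether the bounds of Theorem 1 can be achieved deterministically.

## References

1. V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai and H.-H. Su. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA, 2024.
2. V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.
3. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.
4. R. M. Karp and V. Ramachandran. Parallel algorithms for shared-memory machines. *Handbook of Theoretical Computer Science*, Vol. A, 1990.
5. G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
6. C. M. Chase and V. K. Garg. Detection of global predicates: techniques and their limitations. *Distributed Computing*, 1998.
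7. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
8. J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC, 2018.
9. R. Garg. Fast and work-optimal parallel algorithms for predicate detection. arXiv:2008.12516, 2020.
10. V. K. Garg and R. Garg. Parallel algorithms for predicate detection. ICDCN, 2019.
11. V. K. Garg and B. Waldecker. Detection of weak unstable predicates in distributed programs. *IEEE TPDS*, 1994.
12. V. K. Garg and B. Waldecker. Detection of strong unstable predicates in distributed programs. *IEEE TPDS*, 1996.
13. B. Haeupler, Y. Jiang and T. Saranurak. Reducing shortcut and hopset constructions to shallow graphs. arXiv:2508.20302, 2025.
14. B. Haeupler, Y. Jiang and T. Saranurak. DAG projections: reducing distance and flow problems to DAGs. arXiv:2604.04752, 2026.
15. A. Jambulapati, Y. P. Liu and A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS, 2019.
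16. S. Kogan and M. Parter. Õ(1)-depth parallel reachability faster than transitive closure. arXiv:2608.13231, 2026.
17. N. Mittal and V. K. Garg. Techniques and applications of computation slicing. *Distributed Computing*, 2005.
18. R. H. B. Netzer and J. Xu. Necessary and sufficient conditions for consistent global snapshots. *IEEE TPDS*, 1995.
19. W. Schudy. Finding strongly connected components in parallel using $O(\log^2 n)$ reachability queries. SPAA, 2008.
20. T. H. Spencer. Time-work tradeoffs for parallel algorithms. *JACM*, 1997.
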